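# Exact conditions for secrecy of remote state estimation under stealthy hacking with lossy acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports estimates of an unstable linear plant to a remote estimator. An eavesdropper reprograms the sensor's schedule, subject to a Kullback–Leibler constraint on the reception pattern seen by the estimator. The data, acknowledgment (ACK) and eavesdropping channels are independent Bernoulli channels with success probabilities in $(0,1)$. Schedules may use memory but not the plant state. Lu, Quevedo, Gupta and Dey concluded that ACK losses rule out perfect secrecy. We give a counterexample and find the exact condition. Assume that the estimator's channel can track the plant. For a positive tolerance and a finite detection horizon of the designer's choice, perfect secrecy is attainable if and only if this channel is better than the eavesdropper's. For an infinite horizon the same condition governs holding-time policies, whereas a time-varying policy that counts ACKs attains perfect secrecy without it. For threshold policies with a large enough threshold and finite horizon, we also find the eavesdropper's least error, up to constant factors, as the tolerance vanishes.

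## I. Introduction

Cyber-physical systems often send state estimates over wireless links that others can overhear. When the plant is unstable, scheduling alone can protect these estimates. The aim, called perfect secrecy, is a bounded expected error at the legitimate estimator and an unbounded one at the eavesdropper.

Let $\lambda$, $\lambda_a$ and $\lambda_e$ be the success probabilities of the data, ACK and eavesdropping channels. Let $\lambda_c$ be the critical probability for tracking the plant. Tsiamis et al. [2] showed that, when tracking is possible, i.i.d. withholding of packets can give perfect secrecy exactly when $\lambda>\lambda_e$. Leong et al. [3] removed this condition using reliable feedback and a threshold policy, and such policies were analyzed further in [4]. Active eavesdroppers were studied in [5], [6], and an encoding that needs no ACKs was given in [7]. Kullback–Leibler (KL) divergence measures stealthiness in [8], [9].

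The closest work is that of Lu et al. [1], in which the eavesdropper also rewrites the schedule. Our comments and numbering refer to its arXiv version. Theorem 5 of [1] shows that secrecy survives if $\lambda_a=1$. Corollary 10 of [1] states that, if $\lambda_a<1$ and $\lambda_e>\lambda_c$, secrecy fails for every reference policy, detection horizon and positive tolerance. We know of no later work that sharpens this dichotomy.

In this paper we show that its second half is false as stated, and we determine what replaces it. For $0<\lambda_a<1$, and under the necessary condition $\lambda>\lambda_c$, the answer is as follows.

| Tolerance | Detection horizon | Reference policies | Secrecy is attainable |
|---|---|---|---|
| positive | finite, freely chosen | all with limiting statistics | iff $\lambda>\lambda_e$ |
| positive | infinite | holding-time, as in [1] | iff $\lambda>\lambda_e$ |
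| positive | infinite | all | for every $\lambda_e<1$ |
| zero | large or infinite | threshold | for every $\lambda_e<1$ |

The contributions are:

- We give an exact secrecy criterion for a given reference policy and finite horizon (Theorem 4), and obtain the first two rows of the table (Theorem 5).
- We prove the last row and, for finite horizons, find the order of the adversary's least error as the tolerance vanishes (Theorem 8).
- For an infinite horizon, we extend attainability from $\lambda_a=1$ to every $\lambda_a>0$ (Theorem 9).

Our secrecy guarantees hold against attacks with arbitrary memory. The attacks in Theorems 4 and 5 use more memory than the two holding times used in [1].

Section II sets up the problem, and Section III treats two reference policies without an intrusion. Section IV analyzes stealthy attacks, and Section V constructs the ACK-counting policy. Section VI gives examples and Section VII concludes.

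*Notations:* $o_{i:j}=(o_i,\dots,o_j)$, and $0^N$ is a word of $N$ zeros. Time averages are written $\langle z_k\rangle_K=K^{-1}\sum_{k=1}^Kz_k$. The positive constants $c,c'$ may change from line to line, and $\asymp$ denotes equality up to such factors. Logarithms are natural.

## II. Problem formulation

### A. System model

We use the model of [1]. The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^{n_s},$$
with independent white Gaussian noises of covariances $Q$ and $R\succ0$. The pair $(C,A)$ is observable and $(A,\sqrt Q)$ is controllable. With $\rho(A)$ the spectral radius, we assume $a=\rho(A)^2>1$ and set $\lambda_c=1-1/a$.

The sensor runs a steady-state Kalman filter with error covariance $\bar P$. It transmits its estimate in slot $k$ if $\nu_k=1$ and is silent if $\nu_k=0$. Let $\gamma_k,\gamma_k^a,\gamma_k^e$ be Bernoulli variables with means $\lambda,\lambda_a,\lambda_e\in(0,1)$, independent of each other, across time, and of the plant. Receptions, delivered ACKs and interceptions are indicated by
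$$o_k=\nu_k\gamma_k,\qquad b_k=o_k\gamma_k^a,\qquad e_k=\nu_k\gamma_k^e .$$
Put $p=\lambda\lambda_a$. The holding times $\eta_k,\eta_k^s,\eta_k^e$ count the slots since the last one in $o,b,e$, respectively, and start at zero.

Let $f(X)=AXA^\top+Q$ and $g(n)=\operatorname{tr}f^n(\bar P)$. The averaged expected errors are
$$J_l=\limsup_K\langle\mathbb E g(\eta_k)\rangle_K,\qquad J_e=\limsup_K\langle\mathbb E g(\eta^e_k)\rangle_K .$$

### B. Problem setup

A *malicious policy* chooses $\nu_k$ as a function of $(b_j,e_j)_{j<k}$ and a random seed independent of the plant and channels. A *reference policy* does the same without using $e$. Let $\mathcal F_k$ be generated by the seed and the channel variables up to slot $k$. Then $\nu_k$ is $\mathcal F_{k-1}$-measurable. The reference policies of [1] are the *holding-time policies*, which transmit with probability $\tau_i\in[0,1]$ when $\eta^s_{k-1}=i$.

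For a finite detection horizon $N$, consider the averaged window law $\langle\operatorname{Law}(o_{k:k+N-1})\rangle_K$. The reference policy must be *regular*, meaning that this law has a limit $\mathcal P_0$. A malicious policy is *$\epsilon$-stealthy* if its averaged window law has a limit point $\mathcal P_1$ with
$$\mathcal{KL}(\mathcal P_1\|\mathcal P_0)\le\epsilon .$$
This is the constraint of [1]. All our finite-horizon attacks have true limits.

For $N=\infty$ we use the divergence rate of the whole record, as in [8]:
$$\limsup_K\frac1K\,\mathcal{KL}\big(\operatorname{Law}_1(o_{1:K})\,\|\,\operatorname{Law}_0(o_{1:K})\big)\le\epsilon .$$
Subscripts $0$ and $1$ refer to the reference and malicious policies. The tolerance $\epsilon$ is always finite. The divergence is nondecreasing in $K$, so for $N=\infty$ a stealthy policy cannot produce a finite record that is impossible under the reference.

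Let $J_e^\star(\epsilon)$ be the infimum of $J_e$ over $\epsilon$-stealthy policies. A reference policy attains **perfect secrecy** if it has $J_l<\infty$ and $J_e^\star(\epsilon)=\infty$.

## III. Remote state estimation without an intrusion

Let $\kappa=2(m_0-1)$, where $m_0$ is the size of the largest Jordan block of $A$ with an eigenvalue of modulus $\rho(A)$. Put $\psi(n)=(n+1)^\kappa a^n$, and note that $\psi(n+m)\le\psi(n)\psi(m)$.

**Lemma 1.** *With constants depending only on the plant,*
$$1+g(n)\asymp\psi(n),\qquad 1+\mathbb Eg(\eta)\asymp\sum_{n\ge0}\psi(n)\,\mathbb P(\eta\ge n)$$
*for every nonnegative integer random variable $\eta$.*

*Proof.* The Jordan form gives $\|A^n\|^2\asymp\psi(n)\asymp\sum_{i\le n}\psi(i)$. The upper bound on $g$ follows from
$$g(n)=\operatorname{tr}A^n\bar P(A^n)^\top+\sum_{i<n}\operatorname{tr}A^iQ(A^i)^\top .$$
For $n\ge n_s$, the last $n_s$ terms sum to $\operatorname{tr}A^{n-n_s}W(A^{n-n_s})^\top\ge c\psi(n)$, where $W\succ0$ is the controllability Gramian. The second claim follows from $1+g(\eta)\asymp\sum_{n\le\eta}\psi(n)$. ∎

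Every policy has $\mathbb P(\eta_k\ge n)\ge(1-\lambda)^n$ for $k\ge n$. Hence $J_l<\infty$ requires $\lambda>\lambda_c$.

We use two holding-time policies. The *threshold policy* with parameter $T\ge2$ is
$$\nu_k=\mathbf 1\{\eta^s_{k-1}\ge T-1\}.\tag{1}$$
For integers $1\le u\le q$, the *balanced policy* follows a classical regular sequence [13] and restarts it at each ACK:
$$\tau_i=\lfloor(i+1)u/q\rfloor-\lfloor iu/q\rfloor .\tag{2}$$
These policies are driven by the finite Markov chains $\min(\eta_k^s,T-1)$ and $\eta^s_k\bmod q$, so both are regular.

**Proposition 2.** *Policy (1) has $J_l<\infty$ if $\lambda>\lambda_c$. Policy (2) has $J_l<\infty$ if $a^q(1-\lambda)^u<1$, and it makes at most $u$ transmissions in any $q$ consecutive slots.*

*Proof.* In $n$ slots without an ACK, policy (1) transmits at least $n-T+1$ times and policy (2) at least $nu/q-1$ times. Raising $1-\lambda$ to these powers bounds $\mathbb P(\eta_k\ge n)$, and Lemma 1 applies.

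For the last claim, cut the $q$ slots after each ACK. The first piece, of length $n_1$, contains fewer than $n_1u/q+1$ transmissions. A later piece of length $n_j$ contains $\lfloor n_ju/q\rfloor$. The total is an integer less than $u+1$. ∎

For policy (1), let $\theta\in(0,1)$ be the unique solution of
$$\theta=(1-\lambda_e)\big(1-p+p\,\theta^{1-T}\big).\tag{3}$$
This is the characteristic equation of the recursion in [4, Lemma 3], with $p$ in place of $\lambda$. Since $\theta^T\ge p(1-\lambda_e)$, we have $a\theta>1$ for all large $T$.

Put $\varphi(i)=\theta^{-\max(T-1-i,0)}\in[1,\theta^{1-T}]$. Checking the cases $\nu_k=0$ and $\nu_k=1$ shows that, whenever slot $k$ obeys (1),
$$\mathbb E\big[\varphi(\eta_k^s)(1-e_k)\mid\mathcal F_{k-1}\big]=\theta\,\varphi(\eta^s_{k-1}).\tag{4}$$

## IV. Stealthy malicious transmission policies

### A. Two properties of arbitrary policies

**Lemma 3.** *The following hold for every policy.*

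*(i) Condition on the seed and on all variables $\gamma_j\gamma_j^a$ and $\gamma_j^e$. This fixes $\nu,b,e$. The unacknowledged transmissions are then lost independently, each with probability $(1-\lambda)/(1-p)\in(1-\lambda,1)$. In particular, every finite word $o$ with $b\le o\le\nu$ has positive conditional probability.*

*(ii) Every sequence $K\to\infty$ has a subsequence along which, for every $L$, the averaged law of $(o,e)_{k:k+L-1}$ converges to the law generated by a mixture of deterministic $L$-slot policies. These ignore $e$ if the original policy does. If the averaged window law tends to $\mathcal P$ along the sequence, every $N$-window of the mixture has law $\mathcal P$.*

*Proof.* Part (i) follows from independence and Bayes' rule. For (ii), given $\mathcal F_{k-1}$, the next $L$ slots are governed by one of finitely many deterministic policies. Choose a diagonal subsequence along which their averaged probabilities converge for each $L$. Shifting a window by at most $L$ slots changes its averaged law by $O(L/K)$. ∎

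We call the deterministic policies of positive weight the *components* of the mixture.

### B. A criterion for a finite detection horizon

Call a word $\omega$ *admissible* if all $N$-windows of $0^N\omega0^N$ lie in the support of $\mathcal P_0$. Call an $n$-slot malicious policy *safe* if $o_{1:n}$ is almost surely admissible. The silent policy is safe. Define
$$h(n)=\min\{\mathbb P(e_{1:n}=0^n):\text{ the }n\text{-slot policy is safe}\}.$$
The minimum is attained by one of finitely many deterministic policies.

**Theorem 4 (Secrecy criterion).** *For a regular reference policy, $N<\infty$ and $\epsilon>0$,*
$$J_e^\star(\epsilon)=\infty\quad\Longleftrightarrow\quad a^{n+N}h(n)\ge1\ \text{ for all }n\ge1 .$$

*Proof.* See Appendix A. ∎

Thus only the support of $\mathcal P_0$ matters, and the size of a positive tolerance does not. If the support is full, then $h(n)=(1-\lambda_e)^n$ and the adversary succeeds exactly when $\lambda_e>\lambda_c$. This agrees with [1, Corollary 10]. The argument in [1, Appendix E] takes full support to follow from $\lambda_a<1$, but policy (2) with $u<q\le N$ shows that it does not.

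### C. The attainable region

**Theorem 5 (Attainability with an unreliable ACK channel).** *For every $\epsilon>0$, the following are equivalent:*

*(i) $\lambda>\max\{\lambda_e,\lambda_c\}$;*

*(ii) for some finite $N$, some regular reference policy attains perfect secrecy;*

*(iii) for $N=\infty$, some holding-time policy attains perfect secrecy.*

*Under (i), there are integers $1\le u\le q$ with*
$$a^q(1-\lambda)^u<1\le a^q(1-\lambda_e)^u.\tag{5}$$
*For any such pair, policy (2) attains perfect secrecy for all $q\le N\le\infty$.*

*Proof.* See Appendix B. ∎

Condition (i) does not involve $\lambda_a$. It has the same form as the condition of [2] for a passive eavesdropper and no ACKs. The sufficiency proof uses forbidden reception patterns, an idea taken from [1, Theorem 5]. The infinite-horizon attack discards selected ACKs. Blocking ACKs was considered earlier in [6], [10].

### D. The cost of a small tolerance

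Against the threshold policy, the support of $\mathcal P_0$ is full, so an adversary with $\lambda_e>\lambda_c$ can keep its error finite. We now determine how large that error must be.

Let $\Delta_k$ indicate that slot $k$ violates (1). Write $\Delta_k=\Delta_k^++\Delta_k^-$, where $\Delta_k^+$ indicates an early transmission and $\Delta_k^-$ an omitted one. The first lemma shows that a small error requires frequent violations.

**Lemma 6.** *Take any policy and any event $E\in\mathcal F_\infty$ of positive probability. Put $\delta=\liminf_K\langle\mathbb E[\Delta_k\mid E]\rangle_K$. Then*
$$1+J_e\ge c\,\mathbb P(E)\sum_{n\ge0}\psi(n)\max\Big\{\theta^{n+T-1}-\frac{\delta}{1-\theta},\,0\Big\}.$$
*In particular, $J_e=\infty$ if $a\theta\ge1$ and $\delta=0$.*

The second shows that the two kinds of violation cannot mask each other. For $k\ge T$, the estimator can compute the bounded statistic
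$$Z_k=\frac{o_k}{\lambda}+\lambda_a\sum_{j=1}^{T-1}o_{k-j}-1+\frac{2}{(1-\lambda)^{T-1}}\Big(1-\frac{o_k}\lambda\Big)\prod_{j=1}^{T-1}(1-o_{k-j}).$$

**Lemma 7.** *Every policy satisfies $\mathbb E[Z_k-\Delta_k\mid\mathcal F_{k-T}]\ge0$. Under policy (1), $\mathbb E[Z_k\mid\mathcal F_{k-T}]=0$.*

Both lemmas are proved in Appendix C. Define
$$\beta=\frac{\log(a\theta)}{2\log(1/\theta)},\qquad
\Phi(\epsilon)=\begin{cases}\epsilon^{-\beta}\,(\log(1/\epsilon))^{\kappa},&a\theta>1,\\[2pt] (\log(1/\epsilon))^{\kappa+1},&a\theta=1.\end{cases}$$

**Theorem 8 (Stealthiness versus estimation error).** *Let $\lambda>\lambda_c$, let the reference be (1) with $a\theta\ge1$, and let $T\le N\le\infty$.*

*(i) Perfect secrecy holds at $\epsilon=0$, and $J_e^\star(\epsilon)\ge c\,\Phi(\epsilon)$ for all small $\epsilon>0$.*

*(ii) If $N<\infty$ and $\lambda_e>\lambda_c$, then $J_e^\star(\epsilon)\asymp\Phi(\epsilon)$ as $\epsilon\to0$ with all other parameters fixed. This order is achieved by an attack depending only on $(\eta^s,\eta^e)$.*

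*(iii) For every $\alpha>0$, there is a sequential detector based on $o$ whose probability of ever raising a false alarm is at most $\alpha$, and which almost surely raises an alarm under every attack with $J_e<\infty$.*

*Proof.* See Appendix D. ∎

The attack in (ii) is a variant of the truncated policy of [1]. The factor $2$ in $\beta$ comes from the locally quadratic behavior of divergence, as in the square-root laws of [11], [12].

## V. Synthesis of a reference policy with memory

For $N=\infty$ and $\lambda\le\lambda_e$, holding-time policies fail because a hacked sensor can pretend to have lost a small fraction of its ACKs. We remove this option with an ACK quota.

Choose $T\ge2$ with $a\theta\ge1$. Let $\mu=(T-1+1/p)^{-1}$, which is the ACK rate of policy (1).

**Quota policy.** Divide time into epochs $j=1,2,\dots$. Epoch $j$ has $j^5$ *working slots* followed by $j$ *check slots*. The sensor follows (1), with one exception. If it receives fewer than $\mu j^5-j^4$ ACKs in the working slots, it is silent in the check slots of that epoch.

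**Theorem 9 (Attainability against any lossy eavesdropper).** *Let $\lambda>\lambda_c$ and $N=\infty$. For all $\lambda_a,\lambda_e\in(0,1)$, the quota policy attains perfect secrecy for every finite tolerance.*

*Proof.* See Appendix E. ∎

An honest sensor misses the quota so rarely that $J_l$ stays finite. A hacked sensor does not know which unacknowledged packets arrived. It must therefore meet an observable version of the quota or stay silent, and meeting it forces the sensor to follow (1) almost always.

As in [1, Theorem 5], the guarantee rests on records that are impossible under the reference. It gives no bound on detection delay.

## VI. Numerical example

The plant in [1, Section VI] has eigenvalues $1.3$ and $1$. Hence $a=1.69$, $\kappa=0$ and $\lambda_c\approx0.408$.

First take $\lambda=0.9$, $\lambda_a=0.95$ and $\lambda_e=0.6$, which satisfy the hypotheses of [1, Corollary 10]. Condition (5) holds with $u=1$ and $q=2$, since
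$$a^2(1-\lambda)\approx0.286,\qquad a^2(1-\lambda_e)\approx1.142 .$$
Transmitting in every second slot therefore attains perfect secrecy for every $N\ge2$ and every tolerance. This is a counterexample to that corollary. The more conservative index $J_u$ of [1], which uses $\eta^s$ in place of $\eta$, is also finite because $a^2(1-p)\approx0.414$.

Next take the values used in [1]: $\lambda=\lambda_e=0.6$, $\lambda_a=0.95$ and $T=7$. By Theorem 5, no regular reference policy attains perfect secrecy for a finite horizon and positive tolerance. Equation (3) gives $\theta\approx0.837$. For the threshold policy and finite $N\ge7$, Theorem 8 then gives $J_e^\star(\epsilon)\asymp\epsilon^{-\beta}$ with $\beta\approx0.97$. For $N=\infty$, the quota policy with $\mu\approx0.129$ attains perfect secrecy.

## VII. Conclusions

ACK losses do not rule out secrecy against a hacked sensor. With a positive tolerance and a freely chosen finite horizon, the exact condition is $\lambda>\max\{\lambda_e,\lambda_c\}$. With an infinite horizon and a reference policy that has memory, it is $\lambda>\lambda_c$.

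Two questions remain open. We have not found the order of $J_e^\star(\epsilon)$ for threshold policies when $N=\infty$. We also do not know whether the necessity part of Theorem 5 holds if attacks may depend only on the two holding times.

## Appendix A: Proof of Theorem 4

**Suppose $a^{n+N}h(n)\ge1$ for all $n$.** Take a stealthy attack, so that the support of $\mathcal P_1$ lies in that of $\mathcal P_0$. Apply Lemma 3(ii) along the sequence defining $\mathcal P_1$, and consider a component of length $n+2N$.

Condition on $\gamma=\gamma^e=0$ in its first $N$ slots. Its next $n$ slots then form a safe policy. Indeed, if they can output $\omega$, the component outputs $0^N\omega0^N$ with positive probability, and every window of the mixture has law $\mathcal P_1$. Along the subsequence, therefore,
$$\lim\langle\mathbb P(\eta_k^e\ge n+N)\rangle_K\ge[(1-\lambda)(1-\lambda_e)]^Nh(n)\ge c\,a^{-n-N}.$$
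Lemma 1 and Fatou's lemma give $J_e=\infty$.

**Suppose $a^{n+N}h(n)<1$ for some $n$.** Let $\sigma$ be a safe policy attaining $h(n)$. Fix $L\ge N$, and let $\sigma_0$ be the $(L+N)$-slot mixture obtained from the reference by Lemma 3(ii). The attack repeats independent cycles, each with two phases.

1. Run the first $L$ slots of $\sigma_0$. Initially, run it on a privately simulated channel and keep the real sensor silent. After the first time $\zeta$ at which the simulated receptions have had $N$ consecutive zeros, continue on the real channel.
2. Repeat "$N$ silent slots, then $\sigma$" until one repetition contains an interception.

*Support.* In phase 1, the combined simulated and real reception word has the law prescribed by $\sigma_0$. If $\zeta\le L$, this word ends in $0^N\omega$, where $\omega$ is its real part. Under $\sigma_0$ it can be followed by $0^N$, so $\omega$ is admissible. If $\zeta>L$, the real output is zero throughout the phase.

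The real record thus consists of admissible words, each preceded by at least $N$ zeros. All its windows lie in the support of $\mathcal P_0$.

*Divergence.* We have $\mathbb E\min(\zeta,L)\le N(1-\lambda)^{-N}$. Phase 2 has mean length $(n+N)/(1-h(n))$. Neither bound depends on $L$. So a cycle has mean length $L+O(1)$, and the expected number of windows that start in it and equal $\omega$ is $L\mathcal P_0(\omega)+O(1)$.

This count depends only on the cycle itself, since the next cycle begins with $N$ zeros. By the renewal-reward theorem, $\mathcal P_1$ exists and equals $\mathcal P_0+O(1/L)$. With the inclusion of supports, this gives $\mathcal{KL}(\mathcal P_1\|\mathcal P_0)\le\epsilon$ for large $L$.

*Error.* Each cycle begins with $\eta^e\le n$. Its length is $\ell=L+(n+N)G$, where $\mathbb P(G>m)=h(n)^m$. By Lemma 1, its total cost is at most $c'\ell\,\psi(n+\ell)$. This has finite mean because $a^{n+N}h(n)<1$. At most $K$ cycles meet the first $K$ slots, so $J_e<\infty$. ∎

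## Appendix B: Proof of Theorem 5

**(i) implies (ii) and (iii).** Under (i), choose a rational number $u/q$ with
$$\frac{\log a}{-\log(1-\lambda)}<\frac uq\le\min\Big\{1,\frac{\log a}{-\log(1-\lambda_e)}\Big\}.$$
This gives (5). By Proposition 2, policy (2) has $J_l<\infty$ and never produces more than $u$ receptions in $q$ consecutive slots.

By Lemma 3(i), any policy that almost surely respects this limit on receptions also respects it on transmissions. Its probability of no interception in $n$ given slots is then at least
$$(1-\lambda_e)^{u\lceil n/q\rceil}\ge a^{-n-q}.$$
For finite $N\ge q$, this bounds $h(n)$ from below and Theorem 4 applies. For $N=\infty$, it bounds $\mathbb P(\eta_k^e\ge n)$, $k\ge n$, under every stealthy attack, and Lemma 1 applies.

For the converses, $J_l<\infty$ already forces $\lambda>\lambda_c$. It remains to assume $J_l<\infty$ and $\lambda\le\lambda_e$, and to show that $J_e^\star(\epsilon)<\infty$.

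**(ii) implies (i).** Apply Lemma 3(ii) to the reference and take a component of length $n+2N$. Let $\omega$ be its transmission word in slots $N+1,\dots,N+n$ when no ACK ever arrives, and let $m$ be the number of ones in $\omega$.

For every $\omega'\le\omega$, the component outputs $0^N\omega'0^N$ with positive probability, since all ACKs may be lost. The fixed schedule $\omega$ is therefore safe, and
$$h(n)\le(1-\lambda_e)^m\le(1-\lambda)^m .$$
The component has no reception in its first $N+n$ slots with probability at least $(1-\lambda)^{N+m}\ge(1-\lambda)^Nh(n)$.

This holds for every component. Since $J_l<\infty$, Lemma 1 and Fatou's lemma give $\sum_na^{n+N}h(n)<\infty$. Some term is less than one, and Theorem 4 supplies the attack.

**(iii) implies (i).** For the reference $\{\tau_i\}$, put
$$\Pi_i=\prod_{m<i}(1-p\tau_m),\qquad r_i(n)=\prod_{m=i}^{i+n-1}(1-\lambda\tau_m),\qquad V_i=\sum_{n\ge0}\psi(n)r_i(n).$$

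Under the reference, $\liminf_K\langle\mathbb Eb_k\rangle_K=\lambda_a\liminf_K\langle\mathbb Eo_k\rangle_K>0$. Otherwise $\langle\mathbb P(\eta_k\ge n)\rangle_K$ would tend to one for every $n$ along a subsequence, contradicting $J_l<\infty$. Hence $\liminf_K\langle\mathbb P(\eta_k^s=i)\rangle_K\ge c\Pi_i$.

Given $\eta_k^s=i$, the next $n$ slots have no reception with probability $r_i(n)$. Lemma 1 and Fatou's lemma now give
$$\sum_i\Pi_iV_i<\infty,\qquad\text{and in particular } V_0<\infty.\tag{6}$$

*The attack.* Fix $M\ge1$. Run $\{\tau_i\}$ on a counter $s_k$ that is reset only by *accepted* ACKs. Normally every ACK is accepted. If an ACK is accepted in a slot with $\eta_k^e\ge M$, a *deaf period* starts in the next slot. All ACKs are then discarded, up to and including the slot of the next interception.

*Divergence.* Compare the process $(\nu,o,e,\text{accepted ACKs})$ with the reference process $(\nu,o,e,b)$. Their conditional laws differ only at a reception in a deaf period. Each such reception contributes $\log(1/(1-\lambda_a))$ to the divergence.

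At most $K/M$ deaf periods start by slot $K$. Each contains at most $\lambda/\lambda_e\le1$ receptions in expectation. By the chain rule and data processing, the divergence rate of $o$ is at most
$$M^{-1}\log\big(1/(1-\lambda_a)\big).$$
Choose $M$ so that this is at most $\epsilon$.

*Error.* We first show that $\mathbb P(s_k=i)\le c'\Pi_i$ for all $k$. At a reset, draw the next $i$ scheduling decisions in advance, assuming no further reset. If they contain $X$ transmissions, then $\Pi_i=\mathbb E(1-p)^X$.

Given $X$, the probability of no reset in these slots is $(1-p)^X$ if no deaf period has just started. If one has, the probability is
$$(1-\lambda_e)^X+\sum_{j=1}^X\lambda_e(1-\lambda_e)^{j-1}(1-p)^{X-j}\le c'(1-p)^X,$$
because $\lambda_e\ge\lambda>p$. This proves the claim.

If $\eta_k^e\ge M+n$, the last $n$ slots contain no interception. They contain at most one accepted ACK, since the first one starts a deaf period lasting through slot $k$. Conditioning on $s_{k-n}$ and using $\lambda_e\ge\lambda$ gives
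$$\mathbb P(\eta^e_k\ge M+n)\le c'\sum_i\Pi_i\Big[r_i(n)+\sum_{j=1}^nr_i(j)\,r_0(n-j)\Big].$$
Multiply by $\psi(M+n)$ and sum over $n$. Since $\psi$ is submultiplicative, the result is at most $c'\psi(M)(1+V_0)\sum_i\Pi_iV_i$, uniformly in $k$. By (6) and Lemma 1, $J_e<\infty$. ∎

## Appendix C: Proofs of Lemmas 6 and 7

We use the following fact. If $Y_k$ is uniformly bounded and $\mathbb E[Y_k\mid\mathcal F_{k-d}]\ge0$ for a fixed $d$, then
$$\liminf_k\mathbb E[Y_k\mathbf 1_E]\ge0\quad\text{for every }E\in\mathcal F_\infty.\tag{7}$$
This holds because $\mathbb P(E\mid\mathcal F_{k-d})\to\mathbf 1_E$ in $L^1$ by martingale convergence.

**Lemma 6.** Put $U_k^n=\varphi(\eta_k^s)\mathbf 1\{\eta_k^e\ge n\}$. By (4),
$$\mathbb E\big[U_k^{n+1}-\theta U_{k-1}^n+\theta^{1-T}\Delta_k\mid\mathcal F_{k-1}\big]\ge0 .$$
Choose a subsequence that attains $\delta$ and along which $\langle\mathbb E[U^n_k\mid E]\rangle_K$ converges to some $u_n$ for every $n$. By (7), $u_{n+1}\ge\theta u_n-\theta^{1-T}\delta$. Since $u_0\ge1$,
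$$u_n\ge\theta^n-\theta^{1-T}\delta/(1-\theta).$$
As $\varphi\le\theta^{1-T}$, the lower limit of $\langle\mathbb P(\eta^e_k\ge n\mid E)\rangle_K$ along the subsequence is at least $\theta^{T-1}u_n$. Lemma 1 and Fatou's lemma finish the proof. ∎

**Lemma 7.** Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on $\mathcal F_{k-T}$. Independence of the channels gives
$$\mathbb E'Z_k=\mathbb E'\Big[\nu_k+\sum_{j=1}^{T-1}b_{k-j}-1\Big]+\frac{2\,\mathbb P'(\nu_k=0,\ o_{k-T+1:k-1}=0^{T-1})}{(1-\lambda)^{T-1}}.$$
The bracket is at least $\Delta_k^+-\Delta_k^-$.

The event $\Delta_k^-=1$ means that $\nu_k=0$ and that the previous $T-1$ slots contain no ACK. By Lemma 3(i), those slots then contain no reception with conditional probability at least $(1-\lambda)^{T-1}$. The second term is therefore at least $2\mathbb E'\Delta_k^-$, which proves the inequality.

Under (1), any $T-1$ consecutive slots contain at most one ACK, and both terms vanish. ∎

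## Appendix D: Proof of Theorem 8

Proposition 2 gives $J_l<\infty$. Put $M_\epsilon=\log(1/\epsilon)/(2\log(1/\theta))$. Direct summation gives
$$\sum_{n\le M}\psi(n)\theta^n\asymp\Phi(\epsilon)\qquad\text{when }M=M_\epsilon+O(1).\tag{8}$$

Let $S_K=\sum_{k=T}^KZ_k$. Under the reference, Lemma 7 splits $S_K$ into $T$ martingales with bounded increments, according to $k\bmod T$. Hölder's inequality and Hoeffding's lemma give
$$\log\mathbb E_0\exp(tS_K)\le c't^2K\qquad(t>0).\tag{9}$$

**(i)** Take an $\epsilon$-stealthy attack and let $\delta=\liminf_K\langle\mathbb E\Delta_k\rangle_K$.

For finite $N$, the statistic $Z_k$ is a bounded function of one window and has mean zero under $\mathcal P_0$. Lemma 7 and Pinsker's inequality give
$$\delta\le c'\|\mathcal P_1-\mathcal P_0\|_1\le c'\sqrt\epsilon .$$
For $N=\infty$, use the variational inequality $t\,\mathbb E_1S_K\le\mathcal{KL}+\log\mathbb E_0\exp(tS_K)$. With Lemma 7 and (9), it gives $\delta\le\epsilon/t+c't$ for all $t>0$. Again $\delta\le c'\sqrt\epsilon$.

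Apply Lemma 6 with $E$ the whole space. If $\epsilon=0$, it gives $J_e=\infty$. Otherwise every $n\le M_\epsilon-O(1)$ contributes at least $c\psi(n)\theta^n$, and (8) applies.

**(ii)** Let the sensor transmit when $\eta^s_{k-1}\ge T-1$ or $\eta^e_{k-1}\ge M$. This policy is driven by a finite Markov chain, so its averaged laws converge.

After an interception, the policy obeys (1) until $\eta^e$ reaches $M$, and then transmits in every slot until the next interception. Iterating (4) gives, with $c'$ independent of $M$ and $k$,
$$\mathbb P(\eta_k^e=n)\le\begin{cases}c'\theta^n,&n\le M,\\ c'\theta^M(1-\lambda_e)^{n-M},&n>M.\end{cases}$$
Since $a(1-\lambda_e)<1$, it follows that $J_e\le c'\sum_{n\le M}\psi(n)\theta^n$. It also follows that $\mathbb E\Delta_k\le c'\theta^M$ for every $k$.

Let $H$ be the transition matrix of $\min(\eta_k^s,T-1)$ under (1), and let $\pi$ be its stationary law. Let $\tilde\pi$ be the limiting averaged law of this variable under the attack. Then $\|\tilde\pi(I-H)\|_1\le c'\theta^M$. Since $H$ is irreducible, $I-H$ is injective on row vectors with zero sum. Hence $\|\tilde\pi-\pi\|_1\le c'\theta^M$.

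Started from the same state and using the same channel variables, the two policies agree for $N$ slots unless a violation occurs. Therefore $\|\mathcal P_1-\mathcal P_0\|_1\le c'\theta^M$.

The law $\mathcal P_0$ has full support, because any word can occur from state $T-1$ when all ACKs are lost. Thus
$$\mathcal{KL}(\mathcal P_1\|\mathcal P_0)\le\sum_\omega\frac{(\mathcal P_1(\omega)-\mathcal P_0(\omega))^2}{\mathcal P_0(\omega)}\le c'\theta^{2M}.$$
Some $M=M_\epsilon+O(1)$ makes the attack $\epsilon$-stealthy, and (8) gives the upper bound.

**(iii)** Raise an alarm as soon as $S_K>z+K^{2/3}$. By (9), the probability of a false alarm is at most
$$\sum_K\exp\big(-c(z+K^{2/3})^2/K\big),$$
which tends to zero as $z\to\infty$.

Suppose that under some attack the event $E$ of no alarm has positive probability. Lemma 7 and (7) give
$$\limsup_K\langle\mathbb E[\Delta_k\mid E]\rangle_K\le\limsup_K K^{-1}\mathbb E[S_K\mid E]\le0 .$$
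Lemma 6 then gives $J_e=\infty$. ∎

## Appendix E: Proof of Theorem 9

For epoch $j$, put $L=j^5$ and $B^*=\mu L-j^4$. Let $X$ and $B$ be the numbers of transmissions and ACKs in its working slots. Under any policy, $X-B/p$ is a sum of $L$ bounded martingale differences. In particular, $\mathbb EX=\mathbb EB/p$.

**Step 1: the legitimate error is bounded.** Under the reference, every working slot $k\ge T$ satisfies $\nu_k+\sum_{i=1}^{T-1}b_{k-i}=1$. For large $j$, summing gives $L\le X+(T-1)(B+1)$. Hence $B<B^*$ implies $X-B/p>j^4/\mu-T$. By the Azuma–Hoeffding inequality, epoch $j$ misses its quota with probability at most $c'\exp(-cj^3)$.

Let $U$ be the total number of check slots in all epochs that miss their quota. If no epoch after $j$ misses it, then $U\le j^2$. Consequently $\mathbb P(U>t)\le c'\exp(-ct^{3/2})$.

If $\eta_k\ge n$, the last $n$ slots contain at least $n-T-U$ transmissions, all of them lost. The probability that at least $m$ transmissions follow a fixed slot and that the first $m$ are lost is at most $(1-\lambda)^m$. For $\xi\in(0,1)$, therefore,
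$$\mathbb P(\eta_k\ge n)\le\mathbb P(U>\xi n)+(1-\lambda)^{(1-\xi)n-T}.$$
Choose $\xi$ with $a(1-\lambda)^{1-\xi}<1$. Lemma 1 gives $J_l<\infty$.

**Step 2: a stealthy sensor must respect the quota.** Group the ones of a binary word into *clusters*, placing consecutive ones in the same cluster when their distance is less than $T$. We count clusters within the working slots of an epoch.

Under the reference, each ACK is followed by $T-1$ silent slots. Hence $o$ has at least $B$ clusters. The following record is therefore impossible under the reference:

$(*)$ the word $o$ has fewer than $B^*$ clusters, and a reception occurs in a check slot of the same epoch.

Now take a stealthy attack. Let $G$ be the number of clusters of $\nu$ that contain an ACK. Suppose that, with positive probability, $G<B^*$ and the sensor transmits in a check slot.

Consider the reception word that equals $\nu$ on these $G$ clusters and in the check slots, and is zero elsewhere in the epoch. It lies between $b$ and $\nu$, so it has positive conditional probability by Lemma 3(i). It also satisfies $(*)$, contradicting stealthiness. Thus $G<B^*$ almost surely forces silence in all $j$ check slots.

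**Step 3: a bounded error forces the threshold rule.** Suppose the attack has $J_e<\infty$. Epoch $j$ ends at a time of order $j^6$, and at that time $\eta^e\ge j$ on the event $G<B^*$. Hence $g(j)\,\mathbb P(G<B^*)\le c'j^6$. It follows that $\mathbb P(G<B^*)\to0$, so
$$\mathbb EG\ge\mu L-o(L).\tag{10}$$

Distinct clusters are separated by at least $T-1$ silent slots, so $L\ge X+(T-1)(G-1)$. Taking expectations gives
$$L\ge\frac{\mathbb EG}{\mu}+\frac{\mathbb E(B-G)}p-T .$$
Since $B\ge G$, (10) yields $\mathbb E(B-G)=o(L)$.

Let $D^\pm$ be the sum of $\Delta_k^\pm$ over the working slots. Apart from the first $T-1$ slots, an early transmission belongs to a cluster that already contains an ACK. With conditional probability $p$ it adds a further ACK to that cluster. The total number of such further ACKs is at most $B-G$. Therefore
$$p\,\mathbb ED^+\le\mathbb E(B-G)+T=o(L).$$

Rule (1) prescribes silence in the $T-1$ slots after the first ACK of each of the $G$ clusters. These intervals are disjoint, and all but possibly the last lie within the working slots. So (1) prescribes transmission in at most $L-(T-1)(G-1)$ working slots. The sensor transmits in $X-D^+$ of them, whence
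$$D^-\le L-(T-1)(G-1)-X+D^+ .$$
Using $\mathbb EX\ge\mathbb EG/p$ and (10),
$$\mathbb ED^-\le L-\mathbb EG/\mu+T+\mathbb ED^+=o(L).$$

Check slots form a vanishing fraction of time. Hence $\langle\mathbb E\Delta_k\rangle_K\to0$ along the ends of the epochs. Since $a\theta\ge1$, Lemma 6 gives $J_e=\infty$, a contradiction. ∎
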